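# The Controllability Index Sets the Stabilization Threshold of Generic Fast-Sampled Wireless Control Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when a Poisson network of identical unstable control loops can be mean-square stabilized over a shared Rayleigh fading channel with fixed transmit power. Each packet carries one input, which is applied in its slot or replaced by zero if it is lost. Let $p$ be the success probability of a link without interference and $\Delta$ the slot length. An isolated loop needs $p$ of order $\Delta$. We show that the network needs much more. For almost every plant with $n$ unstable poles and $m<n$ inputs, and almost every small $\Delta$, the network threshold is of order $\Delta^{1/v}$, where $v=\lceil n/m\rceil$ is the controllability index. Above it, a locally coordinated co-design stabilizes all loops at every density. Below it, no causal co-design stabilizes the network at any density, and the number of stable loops per unit area stays bounded. Hence, as $\Delta\to0$, sharing the channel multiplies the critical signal-to-noise ratio by $v$. We also show that, for almost every plant, the best causal controller fails to reach its target with exponent $\Theta(p^v)$ for $p\le1/2$. For a single input and almost every choice of slot boundaries and initial state, waiting for $n$ consecutive successes is exactly optimal.

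## I. Introduction

Wireless control networks place many feedback loops on one medium. The first design question is how reliable the links must be for all the loops to be stabilizable. For one loop, the answer is classical. There is a critical success probability, bounded in terms of the unstable eigenvalues alone, and it is proportional to the slot length when sampling is fast [3], [4]. Consecutive successes play no role in this theory.

Prior research on several loops suggests that sharing need not change the threshold. Liu et al. [5] show that remote estimation of any finite number of processes is stabilizable under a condition involving only the channel and the most unstable process. There, one packet resets the estimation error. Access and scheduling designs for several control loops are studied in [6], [7]. Ghatak, Joseph, and Quan [1] consider Poisson networks of *restless* systems, where a packet carries one input and a lost input is replaced by zero. They call a block of slots controllable if it contains a long enough burst of consecutive successes, and [2] develops this metric further. A burst is what their controller needs. Whether every controller needs one, and whether bursts matter for stability, is not addressed there. Jungers, Kundu, and Heemels [8] characterize controllability under losses, but their inputs may depend on the whole loss pattern. With such foresight, any $v$ successes suffice for a generic plant.

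We optimize over all causal controllers and access policies in the restless network model of [1], and find that the burst length governs its fundamental limit. Our main contributions are as follows.

- *Communication-control co-design:* For every controllable plant with controllability index $v$, we give a locally coordinated design that stabilizes all loops at every density when $p^v$ exceeds a constant times $\Delta$ (Theorem 1).
- *Limits of block controllability:* For a single input and almost every choice of slot boundaries and initial state, the burst probability of [1] is the optimum over all causal controllers (Proposition 2). For uniform slots, almost every plant with $m<n$, and $p\le1/2$, the optimal failure exponent is $\Theta(p^v)$ (Theorem 2).
- *Stabilization threshold:* For almost every such plant and slot length, we prove a converse of matching order. It covers nonlinear, randomized, and centralized designs (Theorem 3). The threshold is thus $\Theta(\Delta^{1/v})$, against $\Theta(\Delta)$ for one loop (Theorem 4).

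Overall, the gap arises as follows. One loop can be stabilized by many small corrections, but a large cluster of loops receives too few packets for this. Its states must be cancelled almost exactly. The first input of a cancellation can wait for a successful slot, whereas the other $v-1$ must arrive in essentially predetermined slots. Our main tool, Proposition 3, shows that no controller can avoid this timing constraint.

## II. Networked Control System Model

The controllers form a homogeneous Poisson point process (PPP) of density $\lambda>0$ in $\mathbb R^2$. Each is at distance $r_0$ from its actuator. A controller and its controlled system form a *loop*.

### A. Controller-Controlled System Model

Each plant obeys $\dot x=Fx+Bu$ plus noise, with $F\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times m}$. All eigenvalues of $F$ have positive real parts, the smallest being $\mu$. Stable modes are discussed in Section VI. The controllability index is the least $v$ for which $[B,FB,\dots,F^{v-1}B]$ has rank $n$. It equals $\lceil n/m\rceil$ for almost every $(F,B)$.

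A delivered input is applied for one slot of length $\Delta$. After a change of coordinates by the invertible matrix $\int_0^\Delta e^{-Fs}ds$, loop $i$ satisfies

$$x_i(t+1)=A\big(x_i(t)+S_i(t)Bu_i(t)\big)+w_i(t),\qquad A=e^{F\Delta},\tag{1}$$

where $S_i(t)\in\{0,1\}$ indicates a success. The noise vectors are i.i.d., with zero mean, finite variance, and a density. The initial states have finite variance. Noise, initial states, and fading are independent. The target is the origin, so we do not need the column space assumption of [1].

### B. Channel Model and Transmission Success

The transmit power is fixed and the path-loss exponent is $\alpha>2$. The Rayleigh fading is independent across slots and across controller-actuator pairs. A packet is decoded, and acknowledged, if its signal to interference plus noise ratio exceeds $\gamma>0$. Given the set of transmitters, the successes in a slot are independent. A transmitting controller $i$ succeeds with probability [1, Prop. 1]

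$$p_i(t)=p\prod_{j\ne i\text{ transmitting}}\frac1{1+\gamma(r_0/r_{ij})^\alpha},\qquad p=e^{-\gamma/\mathrm{SNR}}<1.\tag{2}$$

Here, $r_{ij}$ is the distance from controller $j$ to actuator $i$, and $\mathrm{SNR}$ is the mean signal-to-noise ratio of a link.

**Definition 1.** A *co-design* chooses the transmitters and inputs of each slot. It may use the locations, randomization, and the history of the whole network, including the current states, but not the current or future fading. Loop $i$ is *stable* if $\sup_t\mathbb E|x_i(t)|^2<\infty$, with the locations held fixed.

### C. Generic Plants

For the converse results, we diagonalize $A$, using conjugate eigenvectors for conjugate eigenvalues. Let $a_1,\dots,a_n$ be the eigenvalues, with $|a_1|\le\dots\le|a_n|$, and let $b_{jl}$ be the entries of $B$ in this basis. In those results, $|\cdot|$ is the Euclidean norm in these coordinates. A *monomial* is a product of integer powers of the $a_j$ and $b_{jl}$.

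**Definition 2.** The pair $(A,B)$ is *generic* if, in some such basis, all $a_j$ and $b_{jl}$ are nonzero and for every $k$ there is a $C$ with the following property. For every integer $X\ge2$,

$$\Big|\sum_\ell c_\ell M_\ell\Big|\ge X^{-C}\max_\ell|M_\ell|\tag{3}$$

whenever the $M_\ell$ are at most $k$ formally distinct monomials with exponents in $[-X,X]$, and the $c_\ell$ are nonzero integers in $[-k,k]$.

**Proposition 1.** Lebesgue almost every pair $(A,B)$ is generic.

*Proof:* See Appendix A.

## III. Communication-Control Co-design

The co-design works in blocks of $2L$ slots, where $L=2v\ell$, $\ell=\lceil K_1/p\rceil$, and $K_1\ge1$ depends only on $(F,B)$. The state is measured at the start of each block. Within the block, the controller uses acknowledgments to track the noise-free state.

### A. Control Input Design

Let $B_t=A^{-t}B$ and $W=L^{-1}\sum_{t=0}^{L-1}B_tB_t^\top$. An active controller transmits in every slot of the block, sending zero unless stated otherwise. It runs two phases, each with slots numbered $0,\dots,L-1$.

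1. *Contraction.* From the measured state $x$, send $u(t)=-(pL)^{-1}B_t^\top W^{-1}x$.
2. *Cancellation.* Let $z$ be the noise-free state after the first phase. In each slot $t<\ell$, until the first success, set $(t_1,\dots,t_v)=(t,2\ell,4\ell,\dots,2(v-1)\ell)$. Compute the least-norm solution of $z+\sum_jB_{t_j}u_j=0$ and send $u_1$. If it is delivered, send $u_2,\dots,u_v$ in slots $t_2,\dots,t_v$.

The block is *complete* if all $v$ inputs are delivered, in which case the noise-free state is zero. An incomplete cancellation can enlarge the state, and the first phase compensates for this.

### B. Priority-Based Channel Access Policy

We combine a local priority rule, as in [9], with a pause after service, as in age-based access [10]. Each loop receives an independent uniform label. The labels are drawn once and then held fixed. Two loops are *neighbors* if their controllers are within distance $R$. Let $\mathcal D(i)$ consist of $i$ and the loops reachable from $i$ through neighbors with decreasing labels.

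All loops start *awake*. An awake loop is *active* in a block if no awake neighbor has a smaller label. All other loops are silent. After a complete block, loop $j$ sleeps for

$$H_j=\big\lceil K_2\max\{|\mathcal D(i)|:j\in\mathcal D(i)\}\big\rceil$$

blocks and then wakes up.

**Theorem 1.** Consider a controllable plant $(F,B)$ with controllability index $v$. There is a constant $C_+$, depending only on $(F,B)$, such that the following holds whenever $p^v\ge C_+\Delta$. For suitable $K_1,K_2,R$ and every density $\lambda$, the above co-design stabilizes all loops, for almost all locations and labels.

*Proof:* See Appendix B.

## IV. Statistical Analysis of Controllability

We next remove the process noise and ask how likely a causal controller is to reach $x(T)=0$.

### A. Single Input and Irregular Slots

**Proposition 2.** Consider an isolated loop with a controllable single-input plant and known slot boundaries $\tau_0<\dots<\tau_T$. For almost every choice of boundaries, and every $x(0)$ outside finitely many proper subspaces,

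$$\max\mathbb P\big(x(T)=0\big)=\mathbb P\big(S(0),\dots,S(T-1)\text{ contains $n$ consecutive ones}\big).$$

The maximum is over all causal controllers, and the $S(t)$ are i.i.d. with mean $p$.

*Proof:* See Appendix C.

The right-hand side is de Moivre's expression in [1, Prop. 3]. It is attained by the rule of [1], which replans after every loss.

### B. Uniform Slots

With uniform slots, the input directions are algebraically related, and a controller might exploit this to keep many plans open at once. For the rest of this section and in Theorem 3, let $m<n$ and $v=\lceil n/m\rceil$. For a finite set $\mathcal G$ of nonnegative integers, put

$$\Psi_{\mathcal G}=[A^{-g}B]_{g\in\mathcal G},\qquad V_{\mathcal G}=\operatorname{col}\Psi_{\mathcal G},\qquad V_\emptyset=\{0\}.$$

Thus, $V_{\mathcal G}$ is the set of states that can be cancelled by deliveries in the slots $\mathcal G$.

**Proposition 3.** Consider a generic pair $(A,B)$. There are constants $C_1=C_1(n)$ and $C=C(A,B)$ with the following property. For every $z\in\mathbb R^n$ and integer $X\ge2$, all but at most $C_1$ times $t\in\{0,\dots,X\}$ satisfy

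$$|u|\le X^C\operatorname{dist}\big(A^tz+Bu,\,V_{\mathcal G}\big)\tag{4}$$

for all $u\in\mathbb R^m$ and all $\mathcal G\subset[1,nX]$ with $|\mathcal G|\le v-2$.

*Proof:* See Appendix D.

Hence, outside a bounded number of slots, a nonzero input cannot leave the plant within $v-2$ deliveries of the origin. The statement is a relative of the uniform bounds for linear equations in multiplicative groups [11], [12]. We need an approximate version, which we prove directly.

**Theorem 2.** Consider a noise-free loop with generic $(A,B)$ and $x(0)\neq0$. There is a constant $C_0=C_0(n)$ such that every co-design satisfies

$$\mathbb P\big(x(T)\ne0\big)\ge(1-p)^{C_0(1+p^{v-1}T)}.$$

On an isolated link, some causal controller achieves $\mathbb P(x(T)\ne0)\le(1-p^v)^{\lfloor T/v\rfloor}$.

*Proof:* See Appendix E.

For $p\le1/2$, the optimal failure exponent is therefore $\Theta(p^v)$. It would be $\Theta(p)$ if the losses were known in advance.

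## V. Stabilization Threshold of the Network

Theorem 2 concerns exact steering, which one loop does not need for stability. The next result shows that a large cluster cannot do without it.

**Theorem 3.** Consider a network of loops (1) with generic $(A,B)$ and $\rho=|a_1|>1$. Let $\kappa=1+2^\alpha/\gamma$. There is a constant $C_-=C_-(n)$ such that, if

$$C_-\,\kappa\,p^{v-1}\ln\frac1{1-p}<2\ln\rho,\tag{5}$$

then the following holds for some finite $N_0=N_0(A,B,p,\kappa)$. Under every co-design, each set of diameter at most $r_0$ contains the controllers of fewer than $N_0$ stable loops.

*Proof:* See Appendix F.

Let $p_{\rm net}$ be the infimum of the values of $p$ for which, almost surely, some co-design stabilizes all loops. Let $p_{\rm iso}$ be the corresponding value for an isolated loop. Define $\mathrm{SNR}_{\rm net}$ and $\mathrm{SNR}_{\rm iso}$ from these through (2). Our main result follows.

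**Theorem 4.** Consider $m<n$ and $v=\lceil n/m\rceil$. For almost every plant $(F,B)$ of Section II, there are constants $c,C>0$ such that, for almost every sufficiently small $\Delta$ and every $\lambda>0$,

$$c\,\Delta^{1/v}\le p_{\rm net}\le C\,\Delta^{1/v}.$$

If $p<c\,\Delta^{1/v}$, the density of stable loops is bounded uniformly over all $\lambda$ and all co-designs. Moreover, as $\Delta\to0$ outside a null set,

$$\mathrm{SNR}_{\rm net}/\mathrm{SNR}_{\rm iso}\to v.$$

*Proof:* The upper bound is Theorem 1. For fixed $\Delta$, the analytic map $F\mapsto e^{F\Delta}$ has a nonzero Jacobian almost everywhere. By Proposition 1 and Fubini's theorem, for almost every $(F,B)$, the pair $(e^{F\Delta},B)$ is generic for almost every $\Delta$.

Since $\ln\rho=\mu\Delta$, condition (5) holds if $p\le1/2$ and $p^v<\mu\Delta/(C_-\kappa)$. Tile the plane by squares of diameter $r_0$. Each has fewer than $N_0$ stable loops, while almost surely a positive fraction of them have at least $N_0$ loops. This gives the lower bound and the density bound.

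Finally, a stabilizable pair satisfies $1-|a_n|^{-2}\le p_{\rm iso}\le1-\prod_j|a_j|^{-2}$ [4], so $p_{\rm iso}=\Theta(\Delta)$. The ratio of the SNRs is $\ln p_{\rm iso}/\ln p_{\rm net}$, which tends to $v$. ∎

## VI. Discussion

*Design insights.* Above the threshold, density does not limit stabilizability. Below it, even a central scheduler cannot help. The exponent improves only when $v$ decreases, and for $v=1$ Theorem 1 recovers the order $\Delta$ of an isolated loop.

*Other settings.* The results extend to plants with additional strictly stable modes, with $n$ counting the unstable ones. The converse applies to the unstable part, and the co-design has mean-square bounded inputs. The proofs also apply, with $\kappa=1$, to arbitrarily many loops taking turns on one erasure channel.

*Limitations.* We determine the exponent $1/v$ but not the leading constant, and the SNR ratio is only shown to converge at a logarithmic rate. The constants $C_1$ and $N_0$ from our proofs are very large. Theorem 1 needs an exact plant model and signalling between neighbors. Its second moments are finite but not uniform over the loops. Nongeneric plants may have a lower threshold.

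## VII. Conclusion

We showed that, for generic plants under fast sampling, a Poisson network of restless systems has a stabilization threshold of order $\Delta^{1/v}$. Burst length, which is absent from single-link theory, thus determines the link quality that a large network requires. Finding the leading constant and the effect of a small actuator buffer remain open.

## Appendix A: Proof of Proposition 1

Almost every $A$ has distinct nonzero eigenvalues. By Fubini's theorem, it suffices to prove (3) for almost all $a_j,b_{jl}$, for each pattern of real and conjugate eigenvalues. Write each real parameter as $\pm e^{\theta}$ and each conjugate pair as $e^{\theta\pm i\theta'}$. Let $\boldsymbol\theta$ collect these variables and range over a bounded box. A monomial is then $\pm e^{\langle\omega,\boldsymbol\theta\rangle}$, where $\omega$ is a vector of Gaussian integers that determines the monomial.

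Fix $k$ and a sum as in (3). There is an integer vector $\xi$, with entries in $[0,k^2]$, for which the numbers $\nu_\ell=\langle\omega_\ell,\xi\rangle$ are distinct. On a line parallel to $\xi$, the sum is $f(s)=\sum_\ell d_\ell e^{\nu_\ell s}$, with $|\nu_\ell|=O(X)$ and $|\nu_\ell-\nu_{\ell'}|\ge1$. Let $M(s)=\max_\ell|d_\ell e^{\nu_\ell s}|$.

Inverting a Vandermonde matrix shows that, at each $s_0$, some derivative of $f$ of order $j<k$ has modulus at least $X^{-C}M(s_0)$. All derivatives up to order $k$ are at most $X^CM(s)$. So, on an interval of length $X^{-C'}$ around $s_0$, we have $M\le2M(s_0)$, and the real or imaginary part of $f^{(j)}$ has modulus at least $X^{-C}M(s_0)/4$.

If a real function satisfies $|\varphi^{(j)}|\ge a$ on an interval, with $j\ge1$, then $\{|\varphi|\le b\}$ has measure at most $C_j(b/a)^{1/j}$ there [13]. Summing over intervals and lines, $\{|f|\le\epsilon M\}$ has measure at most $X^{C''}\epsilon^{1/k}$ in the box.

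For each $X$, there are polynomially many sums. Take $\epsilon$ to be a large negative power of $X$. The Borel–Cantelli lemma gives (3) almost everywhere for all large $X$. The finitely many remaining sums are almost surely nonzero and are absorbed into $C$. ∎

## Appendix B: Proof of Theorem 1

*Step 1: A norm adapted to the block.* Let $h=L\Delta$ and $\varphi(s)=B^\top e^{-F^\top hs}\xi$ for $\xi\in\mathbb R^n$. Put $a=\max_{k<v}h^k|B^\top(F^\top)^k\xi|$. For $h\le1$, controllability gives $a\ge ch^{v-1}|\xi|$. Thus, on $[-2,2]$, $\varphi$ differs from its Taylor polynomial of degree $v-1$ by $O(ha)$. By Lagrange interpolation, there are $h_0>0$ and $K_0\ge1$, depending only on $(F,B)$, such that for $h\le h_0$,

$$\sup_{|s|\le2}|\varphi(s)|\le K_0\max_j|\varphi(s_j)|\tag{6}$$

whenever $s_1,\dots,s_v\in[0,1]$ are at least $1/(2v)$ apart.

Note that $\varphi(t/L)=B_t^\top\xi$. Average the square of (6) over the choices $s_j=(t+2\ell(j-1))/L$ with $0\le t<2\ell$. This gives $\sup|\varphi|^2\le K^2\xi^\top W\xi$, where $K=K_0\sqrt v$. In particular, $W$ is invertible. With $\|x\|^2=x^\top W^{-1}x$, duality yields

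$$\|B_tu\|\le K|u|,\qquad\|A^tx\|\le K\|x\|,\qquad0\le t\le L.$$

Also, (6) gives $W\preceq K^2\sum_jB_{t_j}B_{t_j}^\top$ for the cancellation slots. So the cancellation equation is solvable, with $\sum_j|u_j|^2\le K^2\|z\|^2$.

*Step 2: One active block.* Active controllers are more than $R$ apart, and $\alpha>2$. Given $\epsilon\le1/2$, choose $R$ so large that (2) lies in $[(1-\epsilon)p,p]$ for all of them. The active set is constant within a block. Given this set, a loop's successes are therefore i.i.d., with some mean $p'$ in that range.

In the first phase, $A^{-L}z=x+\sum_tS(t)B_tu(t)$ has mean $(1-p'/p)x$. Its variance in the norm $\|\cdot\|$ is at most $K^2p\sum_t|u(t)|^2=K^2\|x\|^2/(pL)$. The second phase multiplies the norm by at most $2\sqrt vK^3$. Hence, the noise-free state at the end of the block is $Mx$, where the matrix $M$ depends only on the successes, and

$$\mathbb E\|Mx\|^2\le4vK^8\Big(\epsilon^2+\frac{K^2}{pL}\Big)\|x\|^2\le\frac12\|x\|^2\tag{7}$$

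for a small constant $\epsilon$ and a large constant $K_1$. For large $K_1$, the block is also complete with probability at least $\pi=\frac12(p/2)^{v-1}$, and then $M=0$.

Since $h\le4vK_1\Delta/p\le4vK_1p^{v-1}/C_+$, a large $C_+$ ensures $h\le h_0$ and

$$e^{4|F|h}(1-\pi/2)\le\vartheta:=1-\pi/4.\tag{8}$$

*Step 3: The network.* The expected number of decreasing paths of length $k$ from a typical loop is at most $(\lambda\,\mathrm{area})^k/(k+1)!$, where the area is that of a disc of radius $R$. The same holds for increasing paths. So all $\mathcal D(i)$ and $H_j$ are almost surely finite, and $\sum_{j\in\mathcal D(i)}1/H_j\le1/K_2$.

Fix $i$. Start at any block in which $i$ is awake, and let $y_k$ be the noise-free evolution of a vector $y_0$ over $k$ blocks. Put $Y_k=\|y_k\|^2$ if $i$ is active in block $k$, and $Y_k=|y_k|^2$ otherwise. Let $\Gamma/2\ge1$ bound the ratio of these squared norms in both directions. Let $e_k$ indicate that some loop of $\mathcal D(i)$ completes or wakes up at the end of block $k$. The status of $i$ changes only if $e_k=1$. We claim that

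$$\mathbb E\big[Y_{k+1}\Gamma^{-e_k}\,\big|\,\text{past}\big]\le\vartheta Y_k.$$

If $i$ has completed a block, both sides vanish. If $i$ is active, the claim follows from (7). Otherwise, $i$ is awake and silent. The awake member of $\mathcal D(i)$ with the smallest label is then active, so $e_k=1$ with probability at least $\pi$. Since $Y_{k+1}\Gamma^{-e_k}\le e^{4|F|h}2^{-e_k}Y_k$, the claim follows from (8).

Over $k$ blocks, the sum of the indicators $e_\cdot$ is at most $2k/K_2+2|\mathcal D(i)|$. Choose $K_2$ with $\Gamma^{2/K_2}\le\vartheta^{-1/2}$. Then $\mathbb E|y_k|^2\le C_i\vartheta^{k/2}|y_0|^2$. A sleeping loop wakes within $H_i$ blocks, so this holds from any starting block after enlarging $C_i$.

The schedule and the block matrices are independent of the process noise. The noise contributions of different blocks are therefore orthogonal, and their variances are bounded by a geometric series. Within a block, second moments grow by a bounded factor plus a constant. ∎

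## Appendix C: Proof of Proposition 2

Multiply the state at time $\tau_t$ by $e^{-F\tau_t}$. A delivery in slot $t$ then adds a multiple of $\beta_t=\int_{\tau_t}^{\tau_{t+1}}e^{-Fs}B\,ds$. By averaging, we may assume that the controller is deterministic.

For a set $\mathcal L$ of success patterns on slots $t,\dots,T-1$, let $U_t(\mathcal L)$ be the set of states from which one causal controller reaches zero on every pattern in $\mathcal L$. Let $\mathcal L_1$ and $\mathcal L_0$ be the continuations after a success and a loss. Then

$$U_t(\mathcal L)=\big(U_{t+1}(\mathcal L_1)+\mathbb R\beta_t\big)\cap U_{t+1}(\mathcal L_0),$$

and $U_T$ is $\{0\}$ or $\mathbb R^n$. So these sets are finitely many subspaces, and $U_{t+1}$ depends only on $\tau_{t+1},\dots,\tau_T$.

By controllability, the analytic curve $\tau_t\mapsto\beta_t$ lies in no proper subspace. Hence, for almost all boundaries, $\beta_t$ avoids every proper subspace $U_{t+1}(\mathcal L')$. Likewise, any $n$ consecutive vectors $\beta_t$ are independent, so replanning after each loss attains the stated probability.

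Let $f_t(c)$ be the probability that $c$ ones followed by $S(t),\dots,S(T-1)$ contain $n$ consecutive ones. It is nondecreasing in $c$ and nonincreasing in $t$. We show by backward induction that $\mathbb P(\mathcal L)\le f_t(c)$, where $c=\operatorname{codim}U_t(\mathcal L)$. This is clear for $t=T$.

Let $c_1$ and $c_0$ be the codimensions for $\mathcal L_1$ and $\mathcal L_0$, so that $c\ge c_0$ and $c\ge c_1-1$. If $c\ge c_1$, then $\mathbb P(\mathcal L)\le f_{t+1}(c)\le f_t(c)$. If $c=c_1-1$, then $U_t(\mathcal L)=U_{t+1}(\mathcal L_1)+\mathbb R\beta_t$. Thus, $\beta_t\in U_{t+1}(\mathcal L_0)$, which forces $c_0=0$. Therefore,

$$\mathbb P(\mathcal L)\le pf_{t+1}(c+1)+(1-p)f_{t+1}(0)=f_t(c).$$

If $x(0)$ lies in no proper subspace $U_0(\mathcal L)$, the winning patterns of any controller have $c=0$. ∎

## Appendix D: Proof of Proposition 3

From here on, $P\lesssim Q$ means $P\le X^CQ$ with $C$ depending only on $(A,B)$. A *term* of a square matrix is one of the products in the expansion of its determinant.

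**Lemma 1.** Let $\mathcal G\subset[0,nX]$ with $1\le|\mathcal G|\le v-1$, and let $k=m|\mathcal G|$. Let $\Psi_{\rm top}$ consist of the first $k$ rows of $\Psi_{\mathcal G}$.

(a) Each term of a square submatrix of $\Psi_{\mathcal G}$ is, in modulus, $\lesssim$ the determinant of that submatrix. Each $k\times k$ minor is $\lesssim|\det\Psi_{\rm top}|$.

(b) Split $x=(x',x'')$ after $k$ coordinates. Then $V_{\mathcal G}$ is a graph $x''=Zx'$ with $|Z|\lesssim1$.

(c) If $0\in\mathcal G$, the rows of $\Psi_{\rm top}^{-1}$ corresponding to the block $B$ are $\lesssim1$. In particular, $|u|\lesssim\operatorname{dist}(Bu,V_{\mathcal G\setminus\{0\}})$.

*Proof:* The entries of $\Psi_{\mathcal G}$ are $a_j^{-g}b_{jl}$. The terms of a submatrix are therefore distinct monomials, and (3) gives the first claim. Moving a term to the first $k$ rows, keeping their order, does not decrease any factor $|a_j|^{-g}$. It changes the factors $b_{jl}$ by a bounded ratio. This proves (a), and Cramer's rule gives (b). For (c), a term of the cofactor of $b_{jl}$ becomes a term of $\Psi_{\rm top}$ when multiplied by $b_{jl}$. ∎

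Now let $k=(v-1)m<n$. Suppose that (4), with a large $C$, fails at more than $C_1$ times. For each such $t$, take a witness $(u,\mathcal G)$ and enlarge $\mathcal G$ to $v-2$ elements. List $t$ and the elements of $t+\mathcal G$ as $g=(g_1,\dots,g_{v-1})$, with $g_1=t$.

Let $D(g)$ be the determinant of the first $k+1$ rows of $[z,A^{-g_1}B,\dots,A^{-g_{v-1}}B]$. Its expansion has $q=(k+1)!$ terms:

$$D(g)=\sum_\sigma c_\sigma\chi_\sigma(g),\qquad\chi_\sigma(g)=\prod_{j\le k+1}a_j^{-g_{i(\sigma,j)}}.$$

Here, $i(\sigma,j)$ is the block that the permutation $\sigma$ assigns to row $j$. The column $z$ counts as block $0$, with $g_0=0$. The coefficients $c_\sigma$ do not depend on $g$.

*Step 1: A homogeneous family.* Order the monomials by modulus, breaking ties lexicographically in the exponents. This total order respects multiplication. Color each pair of witnesses $g,g'$ with $g_1<g_1'$ by the relative order, including equalities, of the $q$ monomials $\chi_\sigma(g'-g)$. There are at most $q^q$ colors. By Ramsey's theorem, a suitable $C_1(n)$ gives witnesses $g^1,\dots,g^q$, in increasing order of $g_1$, whose pairs all have the same color.

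Group the $\sigma$ into *classes* according to the equalities in this color. Let $Y_{s\zeta}$ be the sum of the terms of $D(g^s)$ in class $\zeta$. Within a class, the ratios $\chi_\sigma(g^s)/\chi_{\sigma'}(g^s)$ do not depend on $s$. Thus, $Y_{s\zeta}=y_\zeta\chi_\zeta(g^s)$ for a representative $\chi_\zeta$ and a constant $y_\zeta$.

*Step 2: The classes cannot cancel for every witness.* We claim that, for some $s$,

$$|Y_{s\zeta}|\lesssim|D(g^s)|\quad\text{for all classes }\zeta.\tag{9}$$

Discard the classes with $y_\zeta=0$. If none remain, (9) is trivial. Otherwise, discard witnesses to make $Y$ square. Order the classes so that $\chi_\zeta(g^{s'}-g^s)$ increases strictly in $\zeta$ whenever $s<s'$. In the determinant of $[\chi_\zeta(g^s)]$, removing an inversion strictly increases a term in the monomial order. So the diagonal term is the unique largest monomial, and it survives when equal monomials are collected. By (3), every term of $Y$ is $\lesssim|\det Y|$.

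By duality for the assignment problem [14], there are positive numbers $r_s$ and $\beta_\zeta$ with $|Y_{s\zeta}|\le r_s\beta_\zeta$, such that $\prod r_s\prod\beta_\zeta$ is the largest modulus of a term of $Y$. The matrix $\hat Y=[Y_{s\zeta}/(r_s\beta_\zeta)]$ has entries of modulus at most one, and $1\lesssim|\det\hat Y|$. Hence, $|\hat Y^{-1}|\lesssim1$. Since $(\hat Y\beta)_s=D(g^s)/r_s$, some $s$ satisfies $r_s\max_\zeta\beta_\zeta\lesssim|D(g^s)|$. This proves (9).

*Step 3: That witness satisfies (4).* Let $t,u,\mathcal G$ belong to $g^s$. Put $x=A^tz$ and $\Psi=\Psi_{\{0\}\cup\mathcal G}$. Write $x+\Psi\mathbf u=e$, where the first block of $\mathbf u$ is $u$ and $|e|$ is the distance in (4). Multiplying row $j$ by $a_j^t$ scales $D(g^s)$ and all its class sums equally. After this scaling, $D(g^s)$ is the leading minor of $[x,\Psi]$, which equals that of $[e,\Psi]$. By Lemma 1(a),

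$$|D(g^s)|\lesssim|e|\,|\det\Psi_{\rm top}|.$$

Let $d=g^{s'}-g^s$ for another member of the homogeneous family. Let $\Psi^0$ consist of the blocks with $d_i=0$, and $\Psi^1$ of the others. Since $d_1\ne0$, the block $B$ belongs to $\Psi^1$.

Two permutations are in the same class exactly when they assign the same value of $d$ to every row. By the Laplace expansion, a class sum is therefore, up to sign, a minor $\det[x,\Psi^0]_{\mathcal R}$ on some row set $\mathcal R$, times one minor of $\Psi^1$ for each nonzero value of $d$. With Lemma 1(a) and (9), this gives

$$\big|\det[x,\Psi^0]_{\mathcal R}\big|\,|\tau|\lesssim|e|\,|\det\Psi_{\rm top}|\tag{10}$$

for every $\mathcal R\subset\{1,\dots,k+1\}$ of the right size and every term $\tau$ of $\Psi^1$ on the complementary rows.

Finally, $\mathbf u=\Psi_{\rm top}^{-1}(e-x)_{\rm top}$. By Lemma 1(c), the contribution of $e$ to $u$ is $\lesssim|e|$. By Cramer's rule, the contribution of $x$ to the $l$th entry of $u$ is a fraction with denominator $\det\Psi_{\rm top}$. Its numerator is the same determinant with column $l$ of $B$ replaced by $-x$.

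Expand the numerator along the columns $[x,\Psi^0]$. Each summand is $\pm\det[x,\Psi^0]_{\mathcal R}\,\tau'$, where $\tau'b_{k+1,l}$ is a term $\tau$ as in (10). Hence, $|u|\lesssim|e|$. For large $C$, this contradicts the choice of the witness. ∎

## Appendix E: Proof of Theorem 2

We first state a change-of-measure bound that is used again in Appendix F.

Consider $N$ loops. Call a slot *critical* for loop $i$ if $x_i(t)$ lies in a prescribed set. Let $\mathbb Q$ be the law whose density up to time $t$ is $\prod(1-S_i(s))/(1-p_i(s))$, the product being over the critical pairs $(i,s)$ with $s<t$. Under $\mathbb Q$, transmissions in critical slots fail, and the other success probabilities are unchanged. Let $n_t$ be the $\mathbb Q$-expected number of critical pairs before time $t$. Since $p_i(s)\le p$, Jensen's inequality gives

$$\mathbb E[Y]\ge(1-p)^{n_t}\exp\big(\mathbb E_{\mathbb Q}\ln Y\big)\tag{11}$$

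for every $Y\ge0$ that is determined by time $t$ and has $\ln Y$ bounded below under $\mathbb Q$.

**Lemma 2.** Suppose that stopping times cut the slots of each loop into *epochs*, each labeled regular or irregular. Suppose that a set $\mathcal O$ of states has the following properties.

(i) Each epoch has at most $C_2$ slots with state in $\mathcal O$, and these include its critical slots.

(ii) If an epoch contains a critical slot and the $v-2$ epochs just before it are regular, then each of those ends with a delivery in a slot with state in $\mathcal O$.

Let $E_t$ and $I_t$ be the $\mathbb Q$-expected numbers of epochs begun, and of irregular epochs ended, before time $t$. Then

$$n_t\le C_2\big[(v-2)(N+I_t)+(C_2p)^{v-2}E_t\big].$$

*Proof:* By (i), given the past at its start, an epoch ends with a delivery from $\mathcal O$ with probability at most $C_2p$. By (ii), an epoch with a critical slot is of one of three kinds. It is among the first $v-2$ epochs of its loop, or it follows an irregular epoch by at most $v-2$ positions, or it follows $v-2$ consecutive epochs that end with such a delivery. The expected counts are at most $(v-2)N$, $(v-2)I_t$, and $(C_2p)^{v-2}E_t$. Each such epoch has at most $C_2$ critical slots. ∎

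For Theorem 2, take $N=1$ and call a slot critical if $x(t)\in V_{\{0\}}$. Under $\mathbb Q$, the state never vanishes. End an epoch at each delivery of a nonzero input, and label all epochs regular. Let $\mathcal O$ consist of the states $x$ such that $x+Bu\in V_{\mathcal G}$ for some $u\ne0$ and some set $\mathcal G$ of at most $v-2$ positive integers.

Proposition 3, with $X$ arbitrarily large, gives (i) with $C_2=C_1$. For (ii), go back from a critical slot. After the $j$th previous nonzero delivery, $x+Bu$ lies in some $V_{\mathcal G}$ with $\mathcal G$ consisting of $j$ positive integers. So $x\in\mathcal O$ when $j\le v-2$. As $E_T\le1+pT$, Lemma 2 and (11) with $Y=\mathbb 1\{x(T)\ne0\}$ give the lower bound.

For the upper bound, (3) shows that $\Psi_{\{0,\dots,v-1\}}$ has rank $n$. The controller can therefore attempt a cancellation once every $v$ slots. ∎

## Appendix F: Proof of Theorem 3

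We extend Appendix E to approximate cancellations. For $x\neq0$, let $d(x,V)=\operatorname{dist}(x,V)/|x|$. The *size* of a step $x\mapsto A(x+Bu)$ is $|Bu|/|x|$. A *$\delta$-path* is a sequence of at most $X$ nonzero states joined by steps of size at most $\delta$.

**Lemma 3.** There is a constant $K=K(A,B)\ge1$ with the following property. For every integer $X\ge2$, every $\eta\in(0,1/2]$, and $\delta=(\eta/X)^K$, there is a set $\mathcal O$ such that:

(a) $\mathcal O$ contains every $x$ with $d(x,V_{\{0\}})\le\delta$, and every $\delta$-path has at most $2nC_1$ points in $\mathcal O$.

(b) Suppose that $v-1$ $\delta$-paths are joined by $v-2$ steps of size at least $\eta$, and the last state satisfies $d(x,V_{\{0\}})\le\delta$. Then every joining step starts in $\mathcal O$.

*Proof:* Put $\epsilon=\eta X^{-K'}$, where $K'$ is large and $K$ is much larger. Let $\mathcal O$ consist of the $x\ne0$ such that

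$$|Bu|\ge\eta|x|\quad\text{and}\quad\operatorname{dist}(x+Bu,V_{\mathcal G})\le\epsilon|x|$$

for some $u$ and some $\mathcal G\subset[1,nX]$ with $|\mathcal G|\le v-2$. Taking $\mathcal G=\emptyset$ gives the first claim of (a).

*Counting the visits.* We show that a $\delta$-path splits into at most $2n$ intervals, on each of which $|x(t)-A^tz|\le\epsilon|x(t)|$ for some real $z$.

Group the coordinates by the modulus of their eigenvalues, in increasing order. Let $\sigma_j=|x_{>j}|/|x_{\le j}|$ compare the groups above $j$ with the rest, and put $\epsilon'=\epsilon/8$. Since $\delta$ is much smaller than $\epsilon'$, there is a constant $\theta>1$ such that

$$\sigma_j(t)\ge\epsilon'\implies\sigma_j(t+1)\ge\theta\min\{\sigma_j(t),1/\epsilon'\}.$$

So $\sigma_j$ passes in order through the ranges $[0,\epsilon')$, $[\epsilon',1/\epsilon')$, and $[1/\epsilon',\infty]$. It spends $O(\ln(1/\epsilon))$ slots in the middle range. Cut the path whenever some $\sigma_j$ changes range, which gives at most $2n$ intervals.

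On an interval where some $\sigma_j$ is in the middle range, the path stays within relative distance $\delta\epsilon^{-O(1)}\le\epsilon$ of the free orbit of its first point. On any other interval, the component of $x(t)$ in one fixed group is within $2\epsilon'|x(t)|$ of $x(t)$. On that group, $A$ is a multiple of an isometry, so this component follows its free orbit with relative error $O(\delta X)$. This proves the splitting.

If $x(t)\in\mathcal O$, with witness $(u,\mathcal G)$, then $\operatorname{dist}(A^tz+Bu,V_{\mathcal G})\le2\epsilon|x(t)|\le2X^{-K'}|Bu|$. For large $K'$, this violates (4). By Proposition 3, each interval has at most $C_1$ such times, which proves (a).

*Going back along a path.* Let $x(0),\dots,x(g)$ be a $\delta$-path, $1\le|\mathcal G|\le v-1$, and $\mathcal G+g\subset[0,nX]$. We claim that

$$d(x(g),V_{\mathcal G})\lesssim\delta\implies d(x(0),V_{\mathcal G+g})\lesssim\delta.\tag{12}$$

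By Lemma 1(b), $V_{\mathcal G+g-s}$ is a graph $x''=Z_sx'$ with $|Z_s|\lesssim1$. Put $\psi_s(x)=|x''-Z_sx'|/|x'|$. This ratio is at least the relative distance of $x$ to the graph. It is also $\lesssim$ that distance when the distance is below a suitable negative power of $X$.

Split $A=\operatorname{diag}(A',A'')$ accordingly. Then $Z_{s+1}A'=A''Z_s$ and $|A'|\,|(A'')^{-1}|\le1$, so $\psi_s(y)\le\psi_{s+1}(Ay)$. While $\psi_s\le1$, a relative perturbation of size $\delta$ changes it by $\lesssim\delta$. Summing over at most $X$ steps proves (12).

*Going back across a joining step.* Let $y=x+Bu$, and suppose that $d(Ay,V_{\mathcal G})\lesssim\delta$ with $|\mathcal G|\le v-2$. Then $\operatorname{dist}(y,V_{\mathcal G+1})\lesssim\delta|y|$. Lemma 1(c) gives $|u|\lesssim|x|+\delta|y|$, and hence $|y|\lesssim|x|$. Therefore,

$$\operatorname{dist}(x+Bu,V_{\mathcal G+1})\lesssim\delta|x|.$$

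For large $K$, this gives $x\in\mathcal O$. It also gives $d(x,V_{\{0\}\cup(\mathcal G+1)})\lesssim\delta$.

Start from $\mathcal G=\{0\}$, and apply (12) and this step alternately, $v-2$ times each. All times stay in $[0,nX]$, and the implied exponents do not depend on $K$. This proves (b). ∎

*Step 1: Capacity of a cluster.* Take $N$ controllers in a set of diameter at most $r_0$. Each is within $2r_0$ of all their actuators. If $k$ of them transmit, (2) gives $p_i(t)\le pb^{k-1}$, where $b=1/(1+\gamma2^{-\alpha})$. Since $kb^{k-1}\le1/(1-b)=\kappa$,

$$\sum_{i\le N}p_i(t)\le\kappa p.\tag{13}$$

*Step 2: Removing the noise.* Define $\tilde x_i(t)=x_i(t)+\sum_{s\ge t}A^{t-s-1}w_i(s)$. Because $\rho>1$, the series converges and has a bounded second moment. The vector $\tilde x_i$ obeys (1) without noise. Also, $\tilde x_i(0)\ne0$ almost surely, since the noise has a density.

Condition on all initial states and noise sequences. This leaves (2) and (13) intact. Below, states and sizes refer to $\tilde x_i$.

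*Step 3: Choosing a scale.* Set

$$J=\lceil p^{2-v}\rceil,\qquad X=\lceil NJ/p\rceil,\qquad\delta_0=\tfrac12,\qquad\delta_j=(\delta_{j-1}/X)^K.$$

For a fixed plant and $p$, we have $\ln(1/\delta_J)=O(\ln N)$. Call a slot critical for loop $i$ if $d(\tilde x_i(t),V_{\{0\}})\le\delta_J$, and define $\mathbb Q$ as in Appendix E. Under $\mathbb Q$, every delivery satisfies $|\tilde x+Bu|\ge\delta_J|\tilde x|$, so no state vanishes.

Fix a horizon $t$. By (13), the expected number of deliveries before $t$ is at most $\kappa pt$. So, for some $j\in\{1,\dots,J\}$, the expected number of steps with size in $(\delta_j,\delta_{j-1})$ is at most $\kappa pt/J$. Apply Lemma 3 with $\eta=\delta_{j-1}$ and $\delta=\delta_j$.

*Step 4: Counting critical slots.* End an epoch at the first step of size greater than $\delta$, or after $X$ slots, whichever comes first. Call it regular if its last step has size at least $\eta$. The states of an epoch form a $\delta$-path. Lemma 3 thus gives both hypotheses of Lemma 2, with $C_2=2nC_1$.

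At most $Nt/X\le pt/J$ epochs reach length $X$ before time $t$. Hence, $I_t\le2\kappa p^{v-1}t$ and $E_t\le N+2\kappa pt$. Lemma 2 yields

$$n_t\le C_-\big(N+\kappa p^{v-1}t\big)$$

for a constant $C_-$ that depends only on $n$.

*Step 5: Growth.* Let $Y_t=\prod_{i\le N}|\tilde x_i(t)|^{2/N}$. Each slot multiplies every norm by at least $\rho$, apart from a factor of at least $\delta_J$ per delivery under $\mathbb Q$. Therefore,

$$\mathbb E_{\mathbb Q}\ln Y_t\ge\ln Y_0+2t\ln\rho-\frac{2\kappa pt}N\ln\frac1{\delta_J}.$$

Apply (11) and average over the initial states and noise to obtain

$$\mathbb E[Y_t]\ge(1-p)^{C_-N}\,\mathbb E[Y_0]\,\exp\Big\{t\Big[2\ln\rho-C_-\kappa p^{v-1}\ln\frac1{1-p}-O\Big(\frac{\ln N}N\Big)\Big]\Big\}.$$

Under (5), the bracket is positive for some $N=N_0(A,B,p,\kappa)$, and $\mathbb E[Y_0]>0$. Since $Y_t\le N^{-1}\sum_i|\tilde x_i(t)|^2$, at least one of any $N_0$ loops in the set is unstable. ∎

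## References

[1] G. Ghatak, G. Joseph, and C. Quan, "Channel access strategies for control-communication co-designed networks," arXiv:2411.19598, 2024.

[2] S. Das, G. Ghatak, C. Quan, and G. Joseph, "Information age-controllability trade-offs in communication-constrained networks," arXiv:2605.28399, 2026.

[3] N. Elia, "Remote stabilization over fading channels," *Syst. Control Lett.*, vol. 54, no. 3, 2005.

[4] L. Schenato, B. Sinopoli, M. Franceschetti, K. Poolla, and S. S. Sastry, "Foundations of control and estimation over lossy networks," *Proc. IEEE*, vol. 95, no. 1, 2007.

[5] W. Liu, D. E. Quevedo, K. H. Johansson, B. Vucetic, and Y. Li, "Stability conditions for remote state estimation of multiple systems over multiple Markov fading channels," arXiv:2104.04181, 2021.

[6] K. Gatsis, A. Ribeiro, and G. J. Pappas, "Random access design for wireless control systems," arXiv:1605.00627, 2016.

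[7] L. Deng, C. Tan, and W. S. Wong, "On stability condition of wireless networked control systems under joint design of control policy and network scheduling policy," arXiv:1811.04216, 2018.

[8] R. M. Jungers, A. Kundu, and W. P. M. H. Heemels, "Observability and controllability analysis of linear systems subject to data losses," arXiv:1609.05840, 2016.

[9] M. Luby, "A simple parallel algorithm for the maximal independent set problem," *SIAM J. Comput.*, vol. 15, no. 4, 1986.

[10] X. Chen, K. Gatsis, H. Hassani, and S. Saeedi Bidokhti, "Age of information in random access channels," arXiv:1912.01473, 2019.

[11] J.-H. Evertse, H. P. Schlickewei, and W. M. Schmidt, "Linear equations in variables which lie in a multiplicative group," *Ann. of Math.*, vol. 155, no. 3, 2002.

[12] E. Bombieri, J. Mueller, and U. Zannier, "Equations in one variable over function fields," *Acta Arith.*, vol. 99, 2001.

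[13] A. Carbery, M. Christ, and J. Wright, "Multidimensional van der Corput and sublevel set estimates," *J. Amer. Math. Soc.*, vol. 12, no. 4, 1999.

[14] H. W. Kuhn, "The Hungarian method for the assignment problem," *Naval Res. Logist. Quart.*, vol. 2, 1955.
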